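\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\lcm}{lcm}

\title{On Polynomial Transversal Stabilization of Systems on Algebraic Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
If a control system on a compact manifold $M\subset\R^n$ is extended to $\R^n$ with a first integral $V\ge0$ that vanishes exactly on $M$, then the term $-\nabla V$ can be used to make $M$ attractive. We ask whether the extension and $V$ can be polynomial when the system is. Let $M$ be a compact connected real algebraic set with smooth complexification, and let the system have no invariant algebraic hypersurface in that complexification. We prove that polynomial data satisfying the usual gradient inequality exist if and only if the normal bundle has a polynomial metric that is nondegenerate at all complex points. Even without the inequality, they exist only if the canonical bundle has finite order. For curves this condition is also sufficient, and the order and the codimension determine the best worst-case rate of the gradient flow of $V$. For an explicit closed curve in $\R^4$, that rate is $t^{-1/4}$. Adjoining one rational function of the state as a new coordinate removes these obstructions.
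\end{abstract}

\section{Introduction}
Chang \cite{Ch18} proposed to design controllers for a system $\dot x=X(x,u)$ on a manifold $M\subset\R^n$ in the Cartesian coordinates of $\R^n$. His method starts from a vector field $X_e(x,u)$ and a function $V\ge0$ on $\R^n$ such that
\begin{equation}\label{eq:data}
X_e=X\ \text{ on } M,\qquad V^{-1}(0)=M,\qquad \nabla V\cdot X_e\equiv0 .
\end{equation}
Along the trajectories of the modified system
\begin{equation}\label{eq:amb}
\dot x=X_e(x,u)-\nabla V(x)
\end{equation}
one has $\dot V=-\|\nabla V\|^2$, whatever the input. Hence $V$ decays exponentially near $M$ if, for some $b,r>0$,
\begin{equation}\label{eq:grad}
bV\le\|\nabla V\|^2\quad\text{on }\{V<r\}.
\end{equation}
The existence of $(X_e,V)$ is a hypothesis in \cite{Ch18}. It is verified for the rigid body and the quadcopter, where both $X_e$ and $V$ are polynomials. This makes the method convenient in those examples, since \eqref{eq:amb} is then a single formula with no charts, cutoffs or denominators. It is natural to ask whether a polynomial system on an algebraic manifold always admits polynomial data, and at what rate these can make $M$ attract.

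The answer depends on the complex solutions of the equations of $M$, which no trajectory visits. Consider for instance the closed curve in $\R^4$ given by
\begin{equation}\label{eq:example}
x_0x_2=x_1^2,\quad x_1x_3=x_2^2,\quad x_0x_3=x_1x_2,\quad x_0^2+3x_1^2+3x_2^2+x_3^2=4x_0-1 .
\end{equation}
We exhibit a polynomial system on it for which \eqref{eq:data} has polynomial solutions, none of which satisfies \eqref{eq:grad}. The best worst-case rate at which the gradient flow of such a $V$ approaches the curve is exactly $t^{-1/4}$. The reason is that the canonical bundle of the complexified curve has order three. On other closed curves there are polynomial systems for which \eqref{eq:data} has no polynomial solution.

Conditions like \eqref{eq:data} are also assumed for feedback integrators \cite{CJP} and for predictive control on matrix Lie groups \cite{CPC}. Extensions to $\R^n$ built from tubular neighborhoods \cite{MKS} are not polynomial in general. For a plane curve with no complex singular point, our question is answered by the known fact that every tangent polynomial field agrees on the curve with a multiple of the Hamiltonian field of its equation; see \cite{CLPZ}. We know of no earlier criterion in higher codimension. Two of our ideas have precedents in algebraic geometry. The canonical bundle is the obstruction in Serre's study of complete intersections \cite{Se}, and the Hessian along a smooth critical locus is used to trivialize the square of the normal determinant in Joyce's work \cite{Jo}. The bound on the rate needs a further argument, which compares the complex symmetries of a degenerate $V$ with its positivity at real points.

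Section 2 contains the results and proofs, and Section 3 concludes. Our contributions are the following, where $M$ is compact and connected with smooth complexification. 1.\ For systems without invariant hypersurfaces, we characterize the polynomial solvability of \eqref{eq:data} and \eqref{eq:grad}, and show that one $V$ then serves all polynomial systems on $M$ (Theorem \ref{thm:exp}). 2.\ For the same class of systems, we bound from below the degeneracy of every polynomial $V$ satisfying \eqref{eq:data}, and attain the bound on curves (Theorems \ref{thm:order} and \ref{thm:curve}). 3.\ We show that one rational coordinate removes the obstructions, and that every closed connected manifold of dimension at least two has an algebraic model on which they occur for an uncontrolled system (Theorems \ref{thm:lift} and \ref{thm:bad}).

\section{Main Results}
\subsection{Mathematical Preliminaries}
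Let $M\subset\R^n$ be a compact connected real algebraic set of dimension $m\ge1$ and codimension $c=n-m$. Let $I\subset R=\R[x_1,\dots,x_n]$ be the ideal of all polynomials vanishing on $M$, let $F$ be a vector of generators of $I$, and put $A=R/I$. The \emph{complexification} of $M$ is $Z=\{z\in\C^n\mid F(z)=0\}$. The set $M$ is Zariski dense in $Z$.

Except in Theorem \ref{thm:lift}, \emph{we assume that $Z$ is smooth}. Then $Z$ is irreducible and $M$ is a manifold. Let $N$ be the normal bundle of $Z$, with fibers $\C^n/T_zZ$. The real polynomial sections of $N^*$ form the projective $A$-module $\mathcal C=I/I^2$ of rank $c$. The volume form of $\C^n$ identifies $\Lambda^cN$ with the canonical bundle $K=\Lambda^mT^*Z$. We refer to \cite{BCR,Bo,Ha} for standard facts of algebraic geometry.

A \emph{system} on $M$ is a real polynomial map $X(x,u)$ with $X(x,u)\in T_xM$ for all $x\in M$ and $u\in\R^p$. The fields $X(\cdot,u)$ are then tangent to $Z$. An \emph{invariant hypersurface} is a nonempty algebraic subset of $Z$ of pure codimension one that is preserved by the local complex flows of all these fields. There is none if the fields and their iterated brackets span $T_zZ$ at every $z\in Z$. So every $M$ carries a system without invariant hypersurfaces, namely $\sum u_iX_i$, where the $X_i$ generate the module of tangent polynomial fields.

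A \emph{polynomial stable embedding} of a system is a pair $(X_e,V)$, with $X_e$ polynomial in $(x,u)$ and $V\ge0$ polynomial in $x$, that satisfies \eqref{eq:data}. It is \emph{exponential} if \eqref{eq:grad} holds.

Two notions attached to $M$ will decide its existence. A \emph{normal metric} is an element $q\in\Sym^2_A\mathcal C$ that is nondegenerate on $N_z$ for every $z\in Z$ and positive definite at the points of $M$. Concretely, it is given by a real symmetric $n\times n$ polynomial matrix $H$ such that
\[
\ker H(z)=T_zZ\quad(z\in Z),\qquad H(x)\ge0\quad(x\in M).
\]
The \emph{canonical order} $d(M)$ is the order of $K^{\otimes2}$ in the Picard group of $A$. In other words, it is the least $d\ge1$ such that $K^{\otimes2d}$ has a real polynomial section without zeros on $Z$, and it is $\infty$ if there is no such $d$. If $M$ has a normal metric, its determinant shows that $d(M)=1$.

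\subsection{Exponential Transversal Stabilization by Polynomials}
\subsubsection{Theory}
We first construct functions that have the same local form at all points of $Z$. The second case of the lemma will be used in Section 2.3.

\begin{lemma}\label{lem:V}
Let $\nu_1,\dots,\nu_c$ be positive integers with maximum $\nu$. Suppose that either
\begin{enumerate}
\item[(i)] $\nu=1$ and $M$ has a normal metric, or
\item[(ii)] $\mathcal C=L_1\oplus\dots\oplus L_c$, where $L_i$ has rank one and $L_i^{\otimes2\nu_i}\cong A$.
\end{enumerate}
Then there is a proper polynomial $V\ge0$ with real zero set $M$ such that, in suitable holomorphic coordinates $(y,w)\in\C^m\times\C^c$ near any point of $Z$,
\begin{equation}\label{eq:normal}
Z=\{w=0\},\qquad V=w_1^{2\nu_1}+\dots+w_c^{2\nu_c}.
\end{equation}
Moreover, there are $b,r,C>0$ such that
\begin{equation}\label{eq:loj}
bV^{2-1/\nu}\le\|\nabla V\|^2,\qquad \dist(\cdot,M)^{2\nu}\le CV\qquad\text{on }\{V<r\}.
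\end{equation}
\end{lemma}
\begin{proof}
Define $\sigma\in\Sym_A\mathcal C$ as follows. In case (i), it is the normal metric. In case (ii), it is $s_1+\dots+s_c$, where $s_i$ generates $L_i^{\otimes2\nu_i}$. Since $M$ is connected and $2\nu_i$ is even, $s_i$ has constant sign on $M$, and we take it positive.

Fix $k>2\sum\nu_i$. Since $A$ is smooth, the map $R/I^k\to A$ has a section that is a homomorphism of $\R$-algebras \cite[Ex.~II.8.6]{Ha}. This makes $I/I^k$ an $A$-module. Since $\mathcal C$ is projective, $I/I^k\to\mathcal C$ has an $A$-linear section. The two sections define a homomorphism $\Psi:\Sym_A\mathcal C\to R/I^k$. Let $V_0\in R$ represent $\Psi(\sigma)$. We claim that every $V\in V_0+I^k$ has the local form \eqref{eq:normal}.

Let $z\in Z$, and localize $A$ at the ideal of functions vanishing at $z$. Over this local ring each $L_i$ is free, and a nondegenerate quadratic form can be diagonalized. In either case, therefore,
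\[
a\sigma=\sum_i a_i\tau_i^{2\nu_i},
\]
where $a,a_i\in A$ do not vanish at $z$, and $\tau_1,\dots,\tau_c\in\mathcal C$ form a frame of $N^*$ near $z$. Let $f_i\in I$ represent $\Psi(\tau_i)$. The $f_i$ have independent differentials at $z$ and generate $I$ near $z$. Every monomial of degree $k$ in the $f_i$ is divisible by some $f_i^{2\nu_i+1}$. Applying $\Psi$ to the displayed identity thus gives $V=\sum h_if_i^{2\nu_i}$ near $z$, where $h_i$ is holomorphic and $h_i(z)=a_i(z)/a(z)\ne0$. The functions $w_i=h_i^{1/(2\nu_i)}f_i$ prove the claim. If $z\in M$, then the $h_i$ can be taken real and $h_i(z)>0$, so the coordinates can be taken real.

In particular, $V_0>0$ on $\{0<\dist(\cdot,M)<\epsilon\}$ for some $\epsilon>0$. On the closed semialgebraic set $\{\dist(\cdot,M)\ge\epsilon\}$, the continuous semialgebraic function $(1+\|x\|^2+|V_0|)/\|F\|^{2k}$ is bounded by $C_0(1+\|x\|^2)^l$ for some $C_0>0$ and some positive integer $l$ \cite[\S2.6]{BCR}. Hence
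\[
V=V_0+C_0(1+\|x\|^2)^l\,(F^TF)^k
\]
lies in $V_0+I^k$, is proper, and is positive off $M$. The inequalities \eqref{eq:loj} hold near each point of $M$ by \eqref{eq:normal}. They hold on a sublevel set because $M$ is compact and $V$ is proper.
\end{proof}

\begin{lemma}\label{lem:ext}
Let $V$ be as in Lemma \ref{lem:V}. Every system on $M$ has a polynomial stable embedding $(X_e,V)$.
\end{lemma}
\begin{proof}
Expanding $X$ in monomials of $u$, it suffices to treat one real polynomial field $Y$ tangent to $Z$. Let $J$ be the ideal generated by the partial derivatives of $V$. In the coordinates \eqref{eq:normal},
\[
YV=\sum_i(Yw_i)\,\partial V/\partial w_i,
\]
and $Yw_i$ vanishes on $Z$. So $YV$ belongs to the ideal generated by $IJ$ in the ring of holomorphic germs at each $z\in Z$. That ring is faithfully flat over the local ring of $\C[x]$ at $z$. Hence the ideal $\{f\in\C[x]\mid f\,YV\in IJ\,\C[x]\}$ has no zero on $Z$. By the Nullstellensatz it contains a polynomial $f$ equal to $1$ on $Z$. Taking real parts of coefficients, we may assume that $f$ is real. Then $f\,YV=W\cdot\nabla V$ for a vector $W$ with entries in $I$. The field $fY-W$ agrees with $Y$ on $M$ and annihilates $V$.
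\end{proof}

\begin{theorem}\label{thm:exp}
Let $M$ be compact and connected with smooth complexification. The following are equivalent.
\begin{enumerate}
\item[(a)] $M$ has a normal metric.
\item[(b)] There is one polynomial $V$ such that every system on $M$ has an exponential polynomial stable embedding $(X_e,V)$.
\item[(c)] Some system without invariant hypersurfaces has an exponential polynomial stable embedding.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas \ref{lem:V} and \ref{lem:ext} show that (a) implies (b). Also (b) implies (c), since systems without invariant hypersurfaces exist.

Assume (c). Since $V$ is minimal on $M$, its gradient vanishes on $M$, and hence on $Z$. Its Hessian therefore defines an element $q\in\Sym^2_A\mathcal C$. Positivity of $q$ follows from a well-known length estimate; see, e.g., \cite{RB}. Along $\dot x=-\nabla V$ in $\{0<V<r\}$, inequality \eqref{eq:grad} gives $V\to0$ and $\frac{d}{dt}\sqrt V\le-\frac12\sqrt b\,\|\dot x\|$. Thus the trajectory converges to a point of $M$, and its length is at most $2\sqrt{V(x(0))/b}$. So $V\ge\frac b4\dist(\cdot,M)^2$ near $M$, and $q$ is positive definite on $M$.

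The set $S\subset Z$ where $q$ degenerates is the zero set of the nonzero section $\det q$ of a line bundle. It is empty or of pure codimension one. The identity $\nabla V\cdot X_e=0$ holds on $\C^n$, so the complex flows of the fields $X_e(\cdot,u)$ preserve both $V$ and $Z$. They therefore preserve $q$ and $S$. By (c), $S$ is empty, and $q$ is a normal metric.
\end{proof}

\subsubsection{Application to Level Sets and Group Orbits}
If $I$ is generated by $c$ polynomials $F$, then $DF^T$ is injective on $Z$, and $H=DF^TDF$ is a normal metric. This is the polynomial counterpart of the level-set setting of \cite{Ch18}. The criterion also covers manifolds with nontrivial normal bundle.

\begin{corollary}\label{cor:orbit}
Let $M$ be an orbit of positive dimension of a compact connected subgroup of $\operatorname{O}(n)$. Then $M$ is algebraic with smooth complexification, and every system on $M$, invariant or not, has an exponential polynomial stable embedding.
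\end{corollary}
\begin{proof}
Invariant polynomials separate orbits, so $M$ is algebraic. Since $M$ is a connected analytic manifold, $Z$ is irreducible of dimension $m$. The equivariant maps $M\to\R^{n\times n}$ form a finite-dimensional space. The polynomial ones are dense in it, by approximation and averaging, so all of them are polynomial. In particular, the orthogonal projector $P(x)$ onto $T_xM$ is polynomial.

The identities $P^2=P$, $\operatorname{tr}P=m$ and $DF\,P=0$ persist on $Z$. So the columns of $P$ are tangent fields that span a space of dimension $m$ at every point of $Z$. Their flows preserve the singular locus, which has dimension less than $m$ and must therefore be empty. Now $H=\mathrm{Id}-P$ is a normal metric.
\end{proof}

\begin{remark}
Besides $\operatorname{SO}(3)$, the corollary covers the projective plane $\{vv^T\mid v\in S^2\}$ of unoriented axes, which is not orientable and hence is not a regular level set. All our existence results also apply to state spaces $M\times\R^l$, such as that of the rigid body: the extra variables are treated as inputs in Lemma \ref{lem:ext}.
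\end{remark}

\subsection{The Canonical Order and the Rate of Attraction}
\subsubsection{Theory}
We now drop \eqref{eq:grad}. Let $V\ge0$ be a polynomial with real zero set $M$. Call a real analytic arc $\gamma$ \emph{transversal} if $\gamma(0)\in M$ and $\gamma'(0)\notin T_{\gamma(0)}M$. The order of vanishing of $V\circ\gamma$ at $0$ is even. It is bounded independently of $\gamma$ by the {\L}ojasiewicz inequality \cite[\S2.6]{BCR}. We denote its largest value by $2\nu(V)$.

For positive integers $d$ and $c$, put
\[
\nu_*(d,c)=\min\{\max_i\nu_i\mid \nu_1,\dots,\nu_c\ge1\text{ are integers and } d\text{ divides }\lcm(\nu_1,\dots,\nu_c)\}.
\]
For example, $\nu_*(d,c)=d$ if $d$ is $1$ or a prime power. Our aim is to show that $\nu(V)\ge\nu_*(d(M),c)$.

Fix $k=2\nu(V)$. For $z,z'\in Z$, let $\mathcal G(z,z')$ be the set of $k$-jets $g$ of local biholomorphisms $(\C^n,z)\to(\C^n,z')$ such that $V\circ g$ and $V$ have the same $k$-jet at $z$, and $Dg(T_zZ)=T_{z'}Z$. For $x_0\in M$, the set $\mathcal G=\mathcal G(x_0,x_0)$ is a linear algebraic group. It is stable under conjugation of coefficients, $g\mapsto\bar g$. Let $\delta(g)$ be the determinant of $Dg$ on $N_{x_0}$.

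\begin{lemma}\label{lem:sym}
There are positive integers $\nu_1,\dots,\nu_c\le\nu(V)$ such that $\delta^{2e}=1$ on $\mathcal G$, where $e=\lcm(\nu_1,\dots,\nu_c)$.
\end{lemma}
\begin{proof}
Take $x_0=0$ and write $T=T_0Z$. We claim that for every $g\in\mathcal G$, the number $\delta(g)/\overline{\delta(g)}$ is a product of at most $c$ roots of unity, each of order at most $\nu(V)$. The lemma follows from this claim. Indeed, the algebraic subgroup $\delta(\mathcal G)$ of $\C^*$ is then proper, so it is generated by a root of unity $\zeta$, and the claim applies to $\zeta/\bar\zeta=\zeta^2$.

Put $h=g\bar g^{-1}\in\mathcal G$. Then $\bar h=h^{-1}$ and $\delta(h)=\delta(g)/\overline{\delta(g)}$. Let $h=h_sh_u$ be the Jordan decomposition in $\mathcal G$. The unipotent element $\eta=h_u^{-1/2}$ lies in $\mathcal G$, commutes with $h$, and satisfies $\bar\eta=\eta^{-1}$. Replacing $g$ by $\eta g$ leaves $\delta(g)$ unchanged and replaces $h$ by $\eta h\eta=h_s$. So we may assume that $h$ is semisimple.

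Next we make $h$ linear by a real change of coordinates. Let $\mathfrak m$ be the space of $k$-jets of functions vanishing at $0$. By semisimplicity there is a projection $\Pi$ of $\mathfrak m$ onto $\mathfrak m^2$ that commutes with the action of $h$. Since $\bar h=h^{-1}$, so does the real projection $\Pi'=(\Pi+\bar\Pi)/2$. The real coordinates $x_i-\Pi'x_i$ span the invariant space $\ker\Pi'$, so $h$ is linear in them. We work in these coordinates.

The linear map $h$ is diagonalizable and preserves $T$. Conjugation preserves $T$ and maps the $\lambda$-eigenspace of $h$ onto the $1/\bar\lambda$-eigenspace. Hence $\delta(h)$ is a product of at most $c$ factors. Each factor is either an eigenvalue $\lambda$ on $\C^n/T$ with $|\lambda|=1$, or the product $\lambda/\bar\lambda$ of a pair of such eigenvalues with $|\lambda|\ne1$.

Suppose that $|\lambda|=1$. Its eigenspace is stable under conjugation, so it contains a real vector $v\notin T$. Then $V(sv)=\alpha s^{2j}+O(s^{2j+1})$ with $\alpha>0$ and $1\le j\le\nu(V)$. Choose $\mu$ with $\mu^2=\lambda$, and put $\beta(s)=s\mu v$. Then $h\circ\bar\beta=\beta$. The $k$-jet $\gamma=g^{-1}\circ\beta$ is real, because
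\[
\bar\gamma=\bar g^{-1}\circ\bar\beta=g^{-1}\circ h\circ\bar\beta=\gamma .
\]
Since $2j\le k$, we have $V(\gamma(s))=\alpha\lambda^js^{2j}+O(s^{2j+1})$. As $V\ge0$ at real points, $\lambda^j$ is positive, and so $\lambda^j=1$.

Suppose that $|\lambda|\ne1$, and take an eigenvector $v\notin T$. The $k$-jet of $V(s_1v+s_2\bar v)$ is invariant under $(s_1,s_2)\mapsto(\lambda s_1,s_2/\bar\lambda)$. So it contains only monomials $(s_1s_2)^j$ with $(\lambda/\bar\lambda)^j=1$. The real vector $v+\bar v$ is not in $T$, since $T$ is invariant and $v,\bar v$ have different eigenvalues. Hence such a monomial occurs with $1\le j\le\nu(V)$. This proves the claim.
\end{proof}

\begin{theorem}\label{thm:order}
Let $M$ be compact and connected with smooth complexification. If a system without invariant hypersurfaces has a polynomial stable embedding $(X_e,V)$, then
\[
d(M)<\infty\qquad\text{and}\qquad\nu(V)\ge\nu_*(d(M),c).
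\]
\end{theorem}
\begin{proof}
The set $\mathcal R=\{(z,z')\mid\mathcal G(z,z')\ne\emptyset\}$ is constructible, by Chevalley's theorem, and contains the diagonal. The flows of the fields $X_e(\cdot,u)$ preserve $V$ and $Z$, so they preserve $\mathcal R$ when they act on $z'$.

We show that $\mathcal R$ is Zariski dense in $Z\times Z$, by a standard argument of differential algebra. Otherwise, choose a nonzero regular function $\sum_{i=1}^l a_i(z)b_i(z')$ that vanishes on $\mathcal R$, with $l$ minimal. The $a_i$ are linearly independent, and so are the $b_i$. Also $l\ge2$, since $\mathcal R$ contains the diagonal and $Z$ is irreducible. For $Y=X(\cdot,u)$, the function $\sum a_i(z)(Yb_i)(z')$ vanishes on $\mathcal R$ too. Hence so does
\[
\sum_{i=2}^l a_i(z)\,(b_1Yb_i-b_iYb_1)(z').
\]
By minimality this function is zero. Thus $b_2/b_1$ is a nonconstant rational first integral of all the fields $X(\cdot,u)$. The closure of a nonempty level set of it is an invariant hypersurface, which is a contradiction.

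So $\mathcal R$ contains a nonempty Zariski open set. Since $M$ is Zariski dense, there is an $x_0\in M$ such that $O=\{z\mid(x_0,z)\in\mathcal R\}$ contains a nonempty Zariski open subset of $Z$. Take $e$ from Lemma \ref{lem:sym} and a real nonzero $\omega\in\Lambda^cN_{x_0}$. Define a section of $K^{\otimes2e}$ over $O$ by
\begin{equation}\label{eq:section}
\theta(z)=(g_*\omega)^{\otimes2e},\qquad g\in\mathcal G(x_0,z).
\end{equation}
By Lemma \ref{lem:sym}, this does not depend on $g$. The graph of $\theta$ is constructible. Since the characteristic is zero, $\theta$ agrees on a dense Zariski open set with a nonzero rational section, which we also call $\theta$. It is real, because \eqref{eq:section} commutes with conjugation.

By \eqref{eq:section}, every local biholomorphism that preserves $V$ and $Z$ preserves $\theta$ on a dense open set, and hence as a meromorphic section. Any zeros and poles of $\theta$ would therefore form an invariant hypersurface. So there are none, and $d(M)$ divides $e$.
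\end{proof}

\subsubsection{Application to Systems on Closed Curves}
On a curve, a system has no invariant hypersurface precisely when the fields $X(\cdot,u)$ have no common zero on $Z$. For these systems Theorem \ref{thm:order} is sharp.

\begin{theorem}\label{thm:curve}
Let $M\subset\R^n$ be a compact connected algebraic curve with smooth complexification $Z$. Consider a system whose fields have no common zero on $Z$, and put $d=d(M)$.
\begin{enumerate}
\item If $d=1$, the system has an exponential polynomial stable embedding.
\item If $d=\infty$, it has no polynomial stable embedding.
\item If $1<d<\infty$, put $\nu=\nu_*(d,n-1)\ge2$. There is a polynomial stable embedding such that
\begin{equation}\label{eq:upper}
\dist(x(t),M)\le C\,t^{-1/(2\nu-2)}\qquad(t>0)
\end{equation}
for all piecewise continuous inputs and all solutions of \eqref{eq:amb} starting in a fixed neighborhood of $M$. Conversely, for any polynomial stable embedding and any neighborhood $U$ of $M$, the flow $\psi_t$ of $-\nabla V$ satisfies
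\begin{equation}\label{eq:lower}
\sup_{x\in U}\dist(\psi_t(x),M)\ge C'\,t^{-1/(2\nu-2)}
\end{equation}
for some $C'>0$ and all large $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 2 follows from Theorem \ref{thm:order}. Let $d<\infty$. Choose $\nu_1,\dots,\nu_c$ that realize $\nu=\nu_*(d,c)$, and let $e$ be their least common multiple. The module $\Lambda=\Lambda^c\mathcal C$ corresponds to $K^{-1}$, so $\Lambda^{\otimes2e}\cong A$. The integers $e/\nu_i$ have no common prime factor, so $\sum l_ie/\nu_i=1$ for some integers $l_i$. Put $L_i=\Lambda^{\otimes l_ie/\nu_i}$. Then
\[
L_i^{\otimes2\nu_i}\cong A,\qquad L_1\otimes\dots\otimes L_c\cong\Lambda .
\]
Since $A$ is a Dedekind domain, a finitely generated projective $A$-module is determined by its rank and determinant, by Steinitz's theorem. Hence $\mathcal C\cong L_1\oplus\dots\oplus L_c$. Lemmas \ref{lem:V} and \ref{lem:ext} now give a polynomial stable embedding with $V$ proper and satisfying \eqref{eq:loj}. If $d=1$, then $\nu=1$, which proves part 1. If $d>1$, then $\dot V\le-bV^{2-1/\nu}$ on $\{V<r\}$. This gives $V(x(t))\le C_1t^{-\nu/(\nu-1)}$, and \eqref{eq:upper} follows from \eqref{eq:loj}.

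Now take any polynomial stable embedding. By Theorem \ref{thm:order}, there are an arc $\gamma$ and constants $\alpha,C_2>0$ such that $\gamma(0)\in M$ and
\[
\dist(\gamma(s),M)\ge2\alpha s,\qquad V(\gamma(s))\le C_2^2s^{2\nu}
\]
for small $s>0$. By the Cauchy--Schwarz inequality,
\[
\|\psi_t(x)-x\|\le\Bigl(t\int_0^t\|\nabla V(\psi_\tau(x))\|^2d\tau\Bigr)^{1/2}\le\sqrt{tV(x)} .
\]
For large $t$, define $s$ by $C_2\sqrt t\,s^{\nu-1}=\alpha$. Then $\gamma(s)\in U$ and $\dist(\psi_t(\gamma(s)),M)\ge\alpha s$, which is \eqref{eq:lower}.
\end{proof}

\begin{remark}
In part 3, moving along $M$ cannot restore exponential attraction either. Take any polynomial stable embedding and any piecewise continuous input. The normal Hessian $q$ of $V$ has constant rank on $Z$, since the points of lower rank would form a finite invariant set. This rank is less than $c$, because $d>1$. So $E=\ker q$ is a nonzero subbundle of $N$. Along a trajectory in $M$, the linearized flow of $X_e$ preserves $q$ and the section $\theta$ of \eqref{eq:section}. By compactness of $M$, its determinants on $N$ and on $N/E$, and hence on $E$, stay between positive constants in modulus. The term $-\nabla V$ does not change the linearized flow on $E$. So no estimate $\dist(x(t),M)\le Ce^{-bt}\dist(x(0),M)$ with $b>0$ holds for all solutions of \eqref{eq:amb} starting near $M$.
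\end{remark}

The unit circle has $d=1$. The next proposition shows that the other two cases occur.

\begin{proposition}\label{prop:ex}
Let $\ell\ge3$ be odd and $\Phi(a,b)=(a^2+b^2)^\ell-4a^\ell+1$. Let $M_\ell\subset\R^{\ell+1}$ be the image of the real curve $\Phi=0$ under $(a,b)\mapsto(a^\ell,a^{\ell-1}b,\dots,b^\ell)$. Then $M_\ell$ and the system induced on it by
\begin{equation}\label{eq:plant}
\dot a=(u_1a^2+u_2b^2)\,\Phi_b,\qquad \dot b=-(u_1a^2+u_2b^2)\,\Phi_a
\end{equation}
satisfy the hypotheses of Theorem \ref{thm:curve}, and $d(M_\ell)=\ell$. There are also compact connected curves with smooth complexification and $d=\infty$.
\end{proposition}
\begin{proof}
In polar coordinates the real curve is $\rho^\ell+\rho^{-\ell}=4\cos^\ell\varphi$, a single oval. The complex curve $\Phi=0$ is smooth. Indeed, $\Phi_b=0$ forces $b=0$ or $a^2+b^2=0$. In the first case $\Phi_a\neq0$ because $a^{2\ell}-4a^\ell+1$ has simple roots. In the second, $a^\ell=1/4$ and $\Phi_a=-4\ell a^{\ell-1}\ne0$.

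The monomial map is the quotient of $\C^2$ by the scalar action of the $\ell$th roots of unity. This action preserves $\Phi$ and the fields \eqref{eq:plant}, and it is free on $\Phi=0$. Hence the image $Z$ of the complex curve is a smooth affine curve, and \eqref{eq:plant} descends to polynomial fields with no common zero on $Z$. Since $\ell$ is odd, every real point of $Z$ has a real preimage. So the real locus of $Z$ is $M_\ell$.

Away from the finite set $a=0$, the functions $\xi=b/a$ and $\eta=2-a^{-\ell}$ identify $Z$ with an open subset of the smooth projective model $\Gamma$ of
\[
\eta^2=4-(1+\xi^2)^\ell .
\]
The right side has simple roots, so $\Gamma$ is hyperelliptic of genus $\ell-1$. In particular, $Z$ is irreducible and is the complexification of $M_\ell$. The coordinates of $Z$ are $\xi^j/(2-\eta)$, $0\le j\le\ell$. Their only poles are $P=(i,2)$ and $\bar P$, so $Z=\Gamma\setminus\{P,\bar P\}$.

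Let $D$ be the polar divisor of $\xi$, and put $\Delta=P+\bar P-D$. The divisor of $d\xi/\eta$ is $(\ell-2)D$, and that of $2-\eta$ is $\ell\Delta$. The class of $\Delta$ has order exactly $\ell$. Indeed, for $0<j<\ell$, a function with poles bounded by $jD$ is a polynomial in $\xi$, and it cannot vanish at $(i,2)$ without vanishing at $(i,-2)$. The divisor on $\Gamma$ of a real section of $K^{\otimes2e}$ without zeros on $Z$ is a multiple of $P+\bar P$. Comparing degrees, such a section exists if and only if $2e(\ell-2)\Delta$ is principal. As $\ell$ is odd, this means that $\ell$ divides $e$.

Finally, take $\ell=3$ and replace $P$ by any point $Q\in\Gamma$ with $\xi(Q)\in\C\setminus\R$. Then $\Gamma\setminus\{Q,\bar Q\}$ is a smooth affine curve over $\R$ whose real locus is one oval. The divisor $Q+\bar Q$ is not a fiber of $\xi$, so on the genus two curve $\Gamma$ it is the only effective divisor in its class. Distinct pairs $\{Q,\bar Q\}$ therefore give distinct classes $Q+\bar Q-D$. Only countably many classes have finite order, and all other choices of $Q$ give $d=\infty$.
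\end{proof}

The curve \eqref{eq:example} is $M_3$, and $\nu_*(3,3)=3$ gives the rate $t^{-1/4}$. For an odd prime $\ell$ the optimal rate on $M_\ell$ is $t^{-1/(2\ell-2)}$, so the exponent can be arbitrarily small.

\subsection{Changing the Embedding}
The number $d(M)$ and the invariant hypersurfaces of a system depend only on the ring $A$ and its derivations. They are unchanged by a \emph{polynomial change of embedding}, that is, a polynomial bijection onto an algebraic set in some $\R^{n'}$ with polynomial inverse. In particular, adjoining polynomial functions of the state as new coordinates does not change them. One rational function does.

\begin{theorem}\label{thm:lift}
Let $M\subset\R^n$ be a compact connected nonsingular real algebraic set, whose complexification may be singular. There is a polynomial $g$, positive on $M$, such that
\[
M'=\{(x,\rho)\in\R^{n+1}\mid x\in M,\ \rho\,g(x)=1\}
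\]
has smooth complexification and a normal metric. Hence, for every system $X$ on $M$, the equivalent system $\dot x=X$, $\dot\rho=-\rho^2\,\nabla g\cdot X$ on $M'$ has an exponential polynomial stable embedding.
\end{theorem}
\begin{proof}
By nonsingularity, $Z$ has pure dimension $m$, and $DF$ has rank $c$ on $M$ and at most $c$ on $Z$. Let $g$ be the sum of the principal $c\times c$ minors of $DF^TDF$. It is positive on $M$. At a point of $Z$ where $g\ne0$, both $DF$ and $DF^TDF$ have rank $c$. So $Z$ is smooth there, and both matrices have kernel $T_zZ$.

Thus the complexification $Z'\cong Z\setminus\{g=0\}$ of $M'$ is smooth. Put $f=\rho g-1$ and $H=DF^TDF+Df^TDf$, with derivatives taken in $(x,\rho)$. If $Hv=0$ at a point of $Z'$, then the last row gives $g\,Df\,v=0$. Hence $Df\,v=0$, and then $DF\,v=0$. So $\ker H=TZ'$, and $H$ is a normal metric. Theorem \ref{thm:exp} completes the proof.
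\end{proof}

By the Nash--Tognoli theorem \cite[Ch.~14]{BCR}, it follows that every closed connected manifold of positive dimension has an algebraic model on which all systems have exponential polynomial stable embeddings. Models with the opposite behavior exist as well. For the circle this is Proposition \ref{prop:ex}. In higher dimension no input is needed.

\begin{theorem}\label{thm:bad}
Every closed connected smooth manifold of dimension $m\ge2$ is diffeomorphic to a real algebraic set $M$ with smooth complexification that carries a polynomial vector field with the following property. No polynomial extension of the field has a polynomial first integral with real zero set $M$, and this remains so after any polynomial change of embedding.
\end{theorem}
\begin{proof}
Take a model with smooth complexification, as above, and a smooth projective compactification $Y$ of that complexification over $\R$ \cite{Hi}. The model is compact and dense in $Y(\R)$, so it equals $Y(\R)$. Replace $Y$ by its blow-up at a pair of conjugate nonreal points, which does not change $Y(\R)$. The canonical class $K_Y$ is now numerically nonzero, being negative on a line in the exceptional divisor $E$. If $B_0$ is the pullback of a real ample class, then the classes $jB_0-E$ are ample for large $j$ and pairwise nonproportional. So there is a real very ample class $B$ that is not numerically proportional to $K_Y$.

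Embed $Y$ by $B$, and let $D$ be its intersection with a general real quadric close to the sum of the squares of the coordinates. Then $D$ has no real points. It is irreducible by Bertini's theorem, since $m\ge2$. Realize the real affine variety $Z=Y\setminus D$ as a closed subvariety of some $\C^n$, with real locus $M=Y(\R)$. If a positive power of $K$ were trivial on $Z$, a positive multiple of $K_Y$ would be equivalent to a multiple of $D\sim2B$. Hence $d(M)=\infty$.

Coutinho and Pereira \cite{CP} proved the following for an ample line bundle $L$ on a smooth projective variety $Y$ of dimension at least two. For large $j$, every section of $TY\otimes L^{\otimes j}$ outside a countable union of proper algebraic subsets has no proper invariant subvariety of positive dimension. We apply this with $L=\mathcal O(D)$. We may also require the zeros of the section to be isolated, since the bundle is globally generated for large $j$. Such a countable union cannot contain all real sections. A real section outside it restricts to a polynomial field on $M$ without invariant hypersurfaces.

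If an extension of this field had a polynomial first integral with real zero set $M$, the square of that integral would give a polynomial stable embedding. This contradicts Theorem \ref{thm:order}, before or after a polynomial change of embedding.
\end{proof}

\section{Conclusion}
We have studied when the data required by Chang's method can be chosen polynomial. For a compact connected algebraic manifold with smooth complexification, and a system without invariant hypersurfaces, exponential polynomial data exist exactly when there is a normal metric. The canonical order forces a minimal degeneracy on every polynomial $V$, and on curves it yields the exact rate of attraction. These obstructions come from requiring $V$ to be a polynomial first integral, and they disappear when one rational coordinate is added.

Two questions are left open. We have not determined the optimal rate in dimension two or more, where Theorem \ref{thm:order} gives only a necessary condition. Nor have we characterized the individual systems that admit polynomial data in the given embedding when the complexification is singular, or when there is no normal metric and the system has invariant hypersurfaces.

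\end{document}
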